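# Sharp In-sample and Out-sample Errors of Ridge Estimation with Two Moments and Arbitrary Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang and Tan (2024) bounded the prediction errors of ridge estimation for sub-gaussian covariates with dependent components and rotationally sparse signals. Their in-sample upper and lower bounds do not match in general. We determine the orders of the in-sample and out-sample bias and variance for every signal, assuming only second moments and a small-ball condition, whenever the ridge parameter exceeds an explicit threshold. If the squared marginals are uniformly integrable and the effective dimension is $o(n)$, we also determine the leading constants. Both distributional conditions are necessary in any class of designs closed under taking marginals. The formulas show that the in-sample error is the out-sample error plus an explicit leverage term. Near interpolation, we show that the out-sample bounds of Liang and Tan fail as stated, and we prove a corrected version.

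## 1 Introduction

Ridge estimation is a standard test case for theories of prediction in over-parameterized models. Its sharpest analyses rely on independent coordinates or on concentration of quadratic forms. We ask what remains true without these properties.

Let $(y_i,x_i)$, $i=1,\ldots,n$, be i.i.d. with
$$y_i=x_i^T\theta+\epsilon_i .$$
Here $\theta\in\mathbb R^p$ is nonzero, $x_i$ has mean zero and covariance $\Sigma$, and $\epsilon_i$ is independent of $x_i$ with mean zero and variance $\sigma^2>0$. After a rotation, $\Sigma=\mathrm{Diag}(\lambda_1,\ldots,\lambda_p)$ with $\lambda_1\ge\cdots\ge\lambda_p>0$. Let $X$ be the design matrix, $Y$ the response vector and $\hat\Sigma=X^TX/n$. The ridge estimator is
$$\hat\theta(\tau)=(\hat\Sigma+\tau)^{-1}X^TY/n,$$
and $\hat\theta(0)$ is its limit as $\tau\downarrow0$. Writing $\|u\|_S^2=u^TSu$, we study two errors, each split into squared bias and variance.

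- Out-sample error: $\mathrm{MSE}_{\rm out}=E[\|\hat\theta(\tau)-\theta\|_\Sigma^2\mid X]=B_{\rm out}+V_{\rm out}$.
- In-sample error: $\mathrm{MSE}_{\rm in}=E[\|\hat\theta(\tau)-\theta\|_{\hat\Sigma}^2\mid X]=B_{\rm in}+V_{\rm in}$.

Our answers involve the population bias and the effective dimensions,
$$\mathcal B(\tau)=\sum_j\frac{\tau^2\lambda_j\theta_j^2}{(\lambda_j+\tau)^2},\qquad D_k(\tau)=\sum_j\Big(\frac{\lambda_j}{\lambda_j+\tau}\Big)^k\quad(k=1,2),$$
together with the leverage term
$$\Lambda(\tau)=\frac1n\sum_{i=1}^n\Big(\frac{\ell_i}{1+\ell_i}\Big)^2,\qquad \ell_i=\frac1n x_i^T(\Sigma+\tau)^{-1}x_i .$$

**Our work.** We control the four ratios
$$\frac{B_{\rm out}}{\mathcal B},\qquad \frac{V_{\rm out}}{\sigma^2D_2/n},\qquad \frac{B_{\rm in}}{\mathcal B},\qquad \frac{V_{\rm in}}{\sigma^2(D_2/n+\Lambda)} \tag{1}$$
for every signal, with arbitrarily dependent coordinates. In the summary below, $\gamma=n^{-1}\sum_{j>d}\lambda_j$, where $d$ is any integer up to a small multiple of $n$.

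| Covariates | Range of $\tau$ | Ratios in (1) |
|---|---|---|
| Two moments and small ball | $\tau\gtrsim\gamma$ | Of order one |
| Sub-gaussian | $\tau\gtrsim\gamma$ | Of order one uniformly in $\tau$, with $D_1^2/n^2$ in place of $\Lambda$ |
| Uniformly integrable squared marginals | $D_1(\tau)=o(n)$ | Converge to one |

First, these results remove rotational sparsity from the main theorems of Liang and Tan (2024), close the gaps between their in-sample bounds, and supply the leading constants. Second, the conditions in the first and last rows cannot be weakened. Third, for $\tau\le\gamma$, we obtain matching bounds when the tail Gram matrix has no small eigenvalue. A counterexample shows that some condition beyond sub-gaussianity is needed there.

**Related works.** The split into spiked and tail coordinates comes from Bartlett et al. (2020) and Tsigler and Bartlett (2023). The variance lower bound in the latter paper needs independent coordinates, and its bias lower bound averages over a prior on $\theta$. Gavrilopoulos, Lecué and Shang (2024) extended the upper bounds to weaker moment assumptions.

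Lecué, Li and Shang (2025) proved matching out-sample bounds for each fixed signal and a broad class of spectral methods. Multiplicative approximations under concentration of quadratic forms were obtained by Cheng and Montanari (2024), Misiakiewicz and Saeed (2024) and Cheng (2026). Section 4 compares these results with ours.

Our proofs borrow three ideas. Centering at the population ridge solution follows Hsu, Kakade and Zhang (2014). The lower bound on the empirical norm adapts the small-ball method of Koltchinskii and Mendelson (2015) and Mendelson (2015). The out-sample bias lower bound uses the classical link between norm-constrained approximation and the $K$-functional (see Smale and Zhou, 2003).

## 2 Assumptions and notation

For $M\ge1$, define the truncated second moment
$$\beta(M)=\inf_{\|u\|_\Sigma=1}E\min\{(x_1^Tu)^2,M^2\}.$$

**Assumption 1 (Small ball).** There are $M\ge1$ and $\beta\in(0,1]$ with $\beta(M)\ge\beta$.

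This is equivalent to the usual small-ball condition. If $\mathbb P(|x_1^Tu|\ge s)\ge q$ whenever $\|u\|_\Sigma=1$, where $s\le1$, then $\beta(1)\ge qs^2$. Conversely, Assumption 1 gives $\mathbb P((x_1^Tu)^2\ge\beta/2)\ge\beta/(2M^2)$.

**Assumption 2 (Dimension of the spiked part).** The integer $0\le d\le p$ satisfies $d\le10^{-6}\beta^3n/M^2$.

**Assumption 3 (Uniform integrability).** Along a sequence of problems indexed by $n$, $\lim_{M\to\infty}\liminf_{n\to\infty}\beta(M)=1$.

Assumption 3 holds if $\sup_{\|u\|_\Sigma=1}E|x_1^Tu|^q$ stays bounded for some $q>2$.

We call the covariates *sub-gaussian* if $E\exp\{(x_1^Tu)^2/\sigma_x^2\}\le2$ whenever $\|u\|_\Sigma=1$. In that case $E(x_1^Tu)^4\le2\sigma_x^4$. Since $\min\{s,M^2\}\ge s-s^2/(4M^2)$, Assumption 1 then holds with $M=\sigma_x^2$ and $\beta=1/2$.

**Notation.** The tail effective rank (TER) is $r_d(\Sigma)=\sum_{j>d}\lambda_j/\lambda_{d+1}$. Thus $\gamma=\lambda_{d+1}r_d(\Sigma)/n$, with $\gamma=0$ if $d=p$. For a matrix $U$, put $\|U\|_S^2=\mathrm{Tr}(U^TSU)$, and let $\|U\|$ be the Frobenius norm. We write $\mathrm{MSE}^*$ for the infimum over $\tau\ge0$.

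Throughout, $A\ge1$ is fixed. The constants $C,c>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $(M,\beta,A)$, and also on $\sigma_x$ in sub-gaussian statements.

## 3 Main results

### 3.1 Regime I: Ridge parameter at least of order $\gamma$

This regime contains every $\tau$ with $D_1(\tau)\le cn$, as one sees by taking $d=\#\{j:\lambda_j>\tau\}$. When $r_d(\Sigma)\lesssim n$, it contains every $\tau\gtrsim\lambda_{d+1}$.

**Theorem 1 (Orders of the errors).** Suppose that Assumptions 1 and 2 hold.

(i) Fix $\delta\in(0,1)$ and $\tau>0$ with $\tau\ge\gamma/A$. With probability at least $1-\delta-Ce^{-cn}$, all four ratios in (1) lie in $[\delta^2/C,\ C/\delta]$, and $\Lambda\ge D_1^2/(Cn^2)$.

(ii) Suppose that the covariates are sub-gaussian, and replace $\Lambda$ by $D_1^2/n^2$ in (1). With probability at least $1-Ce^{-cn}$, all four ratios lie in $[1/C,C]$ simultaneously for every positive $\tau\ge\gamma/A$.

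**Theorem 2 (Leading constants).** Consider a sequence of problems satisfying Assumption 3, with $\tau>0$ and $D_1(\tau)=o(n)$. Then all four ratios in (1) converge to one in probability. In particular,
$$\mathrm{MSE}_{\rm out}=(1+o_P(1))\Big(\mathcal B+\sigma^2\frac{D_2}n\Big),\qquad \mathrm{MSE}_{\rm in}=(1+o_P(1))\big(\mathrm{MSE}_{\rm out}+\sigma^2\Lambda\big).$$

The dimension, spectrum, signal, noise level and ridge parameter may all vary with $n$.

**Theorem 3 (Necessity of the conditions).** Let $\mathcal P$ be a class of covariate distributions. Suppose that whenever it contains the law of $x$, it contains the one-dimensional laws of $x^Tu$ for $\|u\|_\Sigma=1$.

(i) Suppose that, for some $L\ge1$ and all large $n$, $\mathbb P(B_{\rm out}\le L^2\mathcal B)\ge1/2$ for every design in $\mathcal P$ and every $\tau>0$ with $D_1(\tau)\le1$. Then Assumption 1 holds on $\mathcal P$ with a common pair $(M,\beta)$.

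(ii) Suppose that $B_{\rm out}/\mathcal B\to1$ in probability along every sequence from $\mathcal P$ with $D_1(\tau)=o(n)$. Then $\inf_{\mathcal P}\beta(M)\to1$ as $M\to\infty$.

**Remark 1.** Both powers of $\delta$ in Theorem 1(i) are sharp. Take $p=1$ and $\delta\le1/4$. Let $x$ be symmetric, with $x^2=1/2+n/(8\delta)$ with probability $4\delta/n$, and $x^2=1/2$ otherwise. Then $\beta(1)\ge1/2$, and $\hat\Sigma\ge1/(8\delta)$ with probability at least $2\delta$. The first ratio tends to $\hat\Sigma^{-2}$ as $\tau\to0$, and the third tends to $\hat\Sigma$ as $\tau\to\infty$.

We next specialize to the rotationally sparse setting.

**Corollary 1 (Conditions for $\mathrm{MSE}_{\rm in}=O(d/n)$).** Consider sub-gaussian problems with bounded $\sigma_x$, $1\le d<p$, $d=o(n)$ and $r_d(\Sigma)\lesssim n$. Suppose that
$$\sigma^2\asymp\lambda_d^2\sum_{j\le d}\theta_j^2/\lambda_j\asymp1,\qquad \sum_{j>d}\lambda_j\theta_j^2\lesssim\lambda_{d+1}^2/\lambda_d^2 .$$
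Put $r=r_d(\Sigma^2)+r_d(\Sigma)^2/n$. With probability tending to one,
$$\mathrm{MSE}_{\rm in}\asymp\frac{\tau^2}{\lambda_d^2}+\frac dn+\frac{\lambda_{d+1}^2}{\tau^2}\,\frac rn\qquad\text{for all }\lambda_{d+1}\le\tau\le\lambda_d. \tag{2}$$
If $r/d\to\infty$, then on the same event $\mathrm{MSE}^*_{\rm in}=O(d/n)$ if and only if $\lambda_{d+1}/\lambda_d\lesssim d/\sqrt{nr}$.

The next result needs neither sparsity nor a spectral gap.

**Corollary 2 (Optimal errors).** Suppose that Assumptions 1 and 2 hold and $\mathcal B(\gamma)\le A\sigma^2$. With probability at least $1-\delta-Ce^{-cn}$,
$$\mathrm{MSE}^*_{\rm out}\le C\delta^{-3}\,\mathrm{MSE}^*_{\rm in}.$$
For sub-gaussian covariates, with probability at least $1-Ce^{-cn}$,
$$\mathrm{MSE}^*_{\rm out}\lesssim\mathrm{MSE}^*_{\rm in}\asymp\inf_{\tau>0}\Big\{\mathcal B(\tau)+\sigma^2\Big(\frac{D_2(\tau)}n+\frac{D_1(\tau)^2}{n^2}\Big)\Big\}.$$

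### 3.2 Regime II: Large TER and small ridge parameter

Let $\Pi$ project onto the coordinates $j>d$. Following Tsigler and Bartlett (2023), we work on an event controlling the tail Gram matrix. Only its smallest eigenvalue is needed:
$$\mathcal G=\{X\Pi X^T\succeq(n\gamma/A)I_n\}.$$

**Theorem 4 (Errors near interpolation).** Suppose that Assumptions 1 and 2 hold, $d<p$, $\delta\in(0,1)$ and $r_d(\Sigma)\ge Cn/\delta$. On $\mathcal G$, outside an event of probability at most $\delta+Ce^{-cn}$, the ratios
$$\frac{B_{\rm out}(\tau)}{\mathcal B(\gamma)},\qquad\frac{V_{\rm out}(\tau)}{\sigma^2D_2(\gamma)/n},\qquad\frac{B_{\rm in}(\tau)}{(\tau/\gamma)^2\mathcal B(\gamma)},\qquad\frac{V_{\rm in}(\tau)}{\sigma^2}$$
lie in $[\delta^2/C,C/\delta]$ for all $0\le\tau\le\gamma$. The third ratio is omitted at $\tau=0$. The bounds on the fourth ratio, and the bound $B_{\rm in}(\tau)\le C\mathcal B(\gamma)/\delta$, do not require $\mathcal G$.

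For sub-gaussian covariates, the same statements hold with $\delta$ replaced by $1$ in the hypothesis and the bounds, and with exceptional probability $Ce^{-cn}$.

The event $\mathcal G$ cannot be dropped from the out-sample bounds.

**Proposition 1 (A sub-gaussian counterexample).** Let $p=n^2+1$, $d=1$, $\theta=e_1$ and $\lambda,\varsigma\in(0,1]$. Let $\chi$ be a random sign, independent of $g\sim N(0,I_{p-1})$. Using an independent fair coin, set
$$x=(\varsigma\chi,\ 0)\qquad\text{or}\qquad x=\big(\sqrt{2-\varsigma^2}\,\chi,\ \sqrt{2\lambda}\,g\big).$$
Then $\Sigma=\mathrm{Diag}(1,\lambda,\ldots,\lambda)$, $r_d(\Sigma)=n^2$, and $\sigma_x$ is bounded by an absolute constant. With probability at least $1-Ce^{-cn}$,
$$B_{\rm out}(0)=0,\qquad V_{\rm out}(0)\asymp\sigma^2/(n\varsigma^2).$$

## 4 Connection and comparison with existing results

### 4.1 Comparison with Liang and Tan (2024)

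**Small or moderate TER.** Up to the absolute constant in the restriction on $d/n$, Theorem 1(ii) and monotonicity of the variances imply their Theorems 1 and 2. Their in-sample bias lower bound carries a factor $\kappa_1(\tau)$ that may be zero, and ours does not.

In the last term of (2), they have $r_d(\Sigma)$ in the upper bound and $r_d(\Sigma)^2/n$ in the lower bound. The correct quantity is $r$. If $r_d(\Sigma)\asymp n^{3/4}$ and $r_d(\Sigma^2)\asymp n^{5/8}$, each of their two quantities differs from $r$ by a factor $n^{1/8}$. Corollary 1 likewise closes the gap in their Corollary 2.

**Large TER.** The orders in their Theorem 4 follow from Theorems 1(ii) and 4 above. Their Theorem 3, however, is contradicted in both directions by Proposition 1. Take $\sigma=1$ and $\tau=0$.

- For $\lambda=\varsigma=1$, it asserts $\mathrm{MSE}_{\rm out}\gtrsim1$, whereas the error has order $1/n$. Thus an out-sample error of order $d/n$ is possible with no spectral gap.
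- For $\lambda=n^{-2}$ and $\varsigma=1/n$, it asserts $\mathrm{MSE}_{\rm out}\lesssim1/n$, whereas the error has order $n$.

The failing step is their Lemma S14, taken from Corollary 2.8 of Zajkowski (2020). It states that the norm of a sub-gaussian vector concentrates. In Proposition 1, the tail vector is zero with probability $1/2$.

### 4.2 Comparison with other bounds and error approximation formulas

For the linear model, Lecué, Li and Shang (2025) assume sub-gaussian covariates and $D_1(\tau)\lesssim n/\log^2(e/\tau)$, with $\lambda_1\le1$. Their lower bound also assumes independent coordinates. For the ridge errors studied here, Theorem 1 needs none of these conditions, and it covers the in-sample error as well.

Cheng and Montanari (2024) assume independent sub-gaussian coordinates or convex concentration. Misiakiewicz and Saeed (2024) assume a Hanson–Wright-type inequality and concentration of the tail Gram matrix. Theorem 2 allows infinite third moments and norms that do not concentrate. Those papers also give leading constants when $D_1\asymp n$. In that range we obtain only orders, and only within the two regimes above.

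## 5 Proofs of main results

Fix $0<\eta\le\beta/12$, and set
$$\alpha=\beta-4\eta,\qquad \nu=\frac{\eta^3}{128M^2},\qquad t=\inf\{s>0:D_1(s)\le\nu n\}.$$
We take $\eta=\beta/12$ except in the proof of Theorem 2. We may assume $n\ge1/\nu$, since otherwise the probability bounds are vacuous for large $C$. Either $D_1(t)=\nu n$, or $t=0$ and $p\le\nu n$.

Assumption 2 gives $d\le\nu n/2$. Since $D_1(s)\le d+n\gamma/s$, it follows that
$$t\le2\gamma/\nu. \tag{3}$$
For $L\ge1$ and $F\in\{\mathcal B,D_1^2,D_2,\Lambda\}$, the definitions give
$$L^{-2}F(\tau)\le F(L\tau)\le L^2F(\tau). \tag{4}$$

Write $K=XX^T$ and $G_\tau=(K+n\tau)^{-1}$. Define
$$u_\tau=\tau(\Sigma+\tau)^{-1}\theta,\qquad \hat u_\tau=\tau(\hat\Sigma+\tau)^{-1}\theta=\theta-X^TG_\tau X\theta .$$
Then $\mathcal B=\|u_\tau\|_\Sigma^2$, $B_{\rm out}=\|\hat u_\tau\|^2_\Sigma$, and
$$B_{\rm in}=\|\hat u_\tau\|^2_{\hat\Sigma}=n\tau^2\|G_\tau X\theta\|^2,\quad V_{\rm out}=\sigma^2\mathrm{Tr}(X\Sigma X^TG_\tau^2),\quad V_{\rm in}=\frac{\sigma^2}n\mathrm{Tr}(K^2G_\tau^2). \tag{5}$$
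In particular, both variances are nonincreasing in $\tau$, $B_{\rm in}$ is nondecreasing, and $V_{\rm in}\le\sigma^2$.

For a fixed matrix $U$, Markov's inequality gives
$$\mathbb P(\|U\|_{\hat\Sigma}^2>m\|U\|_\Sigma^2)\le1/m. \tag{6}$$
For sub-gaussian covariates and $U\neq0$, convexity gives $E\exp\{\|U^Tx_1\|^2/(\sigma_x^2\|U\|_\Sigma^2)\}\le2$. Hence
$$\mathbb P(\|U\|_{\hat\Sigma}^2>2\sigma_x^2\|U\|_\Sigma^2)\le2^ne^{-2n}\le e^{-n}. \tag{7}$$

### 5.1 Auxiliary bounds

The following propositions are proved in Section 6.

**Proposition 2 (Bounds with two moments).** Under Assumption 1, fix $\tau>0$ with $\tau\ge t$. There are nonnegative random variables $\xi_1,\ldots,\xi_4$ with $E\xi_k\le n/(n-1)$, and an event $\Omega$ with $\mathbb P(\Omega^c)\le Ce^{-cn}$, where these two constants may also depend on $\eta$. On $\Omega$, the following hold with $m=\max\{1,\xi_1,\ldots,\xi_4\}$.

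(i) $\hat\Sigma+\tau\succeq\alpha(\Sigma+\tau)$ and $\Lambda\ge\alpha^2D_1^2/(4n^2)$.

(ii) All four ratios in (1) are at most $Cm$. The last three are at least $1/(Cm^2)$.

(iii) As $\alpha\to1$, $\min_k\xi_k\ge1-o(1)$. As $(\alpha,m)\to(1,1)$, all four ratios tend to one. Both limits are uniform in all other quantities.

**Proposition 3 (Uniform sub-gaussian bounds).** For sub-gaussian covariates, with probability at least $1-Ce^{-cn}$, every positive $\tau\ge t$ satisfies $\hat\Sigma+\tau\succeq\alpha(\Sigma+\tau)$ and
$$\|u_\tau\|_{\hat\Sigma}^2+B_{\rm out}\lesssim\mathcal B\asymp B_{\rm in},\qquad V_{\rm out}\asymp\sigma^2\frac{D_2}n,\qquad V_{\rm in}\asymp\sigma^2\Big(\frac{D_2}n+\frac{D_1^2}{n^2}\Big).$$

The last two propositions are deterministic.

**Proposition 4 (Lower bound of $B_{\rm out}$).** Let $s,m>0$ satisfy $\|u_s\|_{\hat\Sigma}^2\le m\mathcal B(s)$, and put $\theta_s=\theta-u_s$.

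(i) $B_{\rm out}(\tau)\ge\mathcal B(s)/4$ for every $\tau\ge ms$.

(ii) The same bound holds for every $\tau\ge0$ if, in addition,
$$\|\Pi\theta_s\|_{\hat\Sigma}^2\le m\|\Pi\theta_s\|_\Sigma^2,\qquad X\Pi X^T\succeq nm(s+2\lambda_{d+1})I_n .$$

**Proposition 5 (Change of ridge parameter).** Suppose that $0\le\tau\le\kappa$, $\kappa>0$, $K+n\kappa\preceq L(K+n\tau)$ and $\hat\Sigma+\kappa\succeq\alpha\Sigma$. Then each of $V_{\rm out}(\tau)$, $V_{\rm in}(\tau)$ and, for $\tau>0$, $B_{\rm in}(\tau)/\tau^2$ lies between $1$ and $L^2$ times its value at $\kappa$. Moreover,
$$B_{\rm out}(\tau)\le2B_{\rm out}(\kappa)+(2L/\alpha)B_{\rm in}(\kappa).$$

### 5.2 Proof of Theorem 1

Let $L=2A/\nu$ and $\kappa=L\tau$. By (3), $\kappa\ge t$. Also $K+n\kappa\preceq L(K+n\tau)$.

(i) Apply Proposition 2 at $\kappa$. By Markov's inequality, $m\le16/\delta$ with probability at least $1-\delta/2$. Proposition 5 and (4) carry the bounds from $\kappa$ to $\tau$.

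Only the lower bound on $B_{\rm out}$ remains. Apply Proposition 4(i) with $m=2/\delta$ and $s=\delta\tau/2$. By (6) and (4), $B_{\rm out}(\tau)\ge\delta^2\mathcal B(\tau)/16$ with probability at least $1-\delta/2$.

(ii) Propositions 3 and 5 give everything except the lower bound on $B_{\rm out}$, uniformly in $\tau$. Choose a constant $m\ge2\sigma_x^2$ such that Proposition 3 gives $\|u_s\|_{\hat\Sigma}^2\le m\mathcal B(s)$ for all positive $s\ge t$.

- If $\tau\ge mt$, use Proposition 4(i) with $s=\tau/m$.
- If $\gamma/A\le\tau<mt$, use it with the single value $s=\gamma/(Am)$, for which (7) supplies the hypothesis. By (3), $s>0$ and $\tau/s\le2Am^2/\nu$.

In both cases, (4) completes the proof. ∎

### 5.3 Proof of Theorem 2

Fix $\beta<1$ close to one and $\eta$ close to zero. Assumption 3 provides $M$ such that Assumption 1 holds for large $n$. Since $D_1(\tau)=o(n)$, eventually $\tau\ge t$, so Proposition 2 applies with $\mathbb P(\Omega)\to1$.

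On $\Omega$, each $\xi_k\ge1-\omega$, where $\omega=\omega(\alpha)>0$ tends to zero as $\alpha\to1$. Therefore
$$E[(\xi_k-1+\omega)1_\Omega]\le\frac n{n-1}-(1-\omega)\mathbb P(\Omega)\longrightarrow\omega.$$
The integrand is nonnegative, so $\limsup_n\mathbb P(m>1+\sqrt\omega)\le4\sqrt\omega$. Now let $\alpha\to1$ and use Proposition 2(iii). ∎

### 5.4 Proof of Theorem 3

Take a one-dimensional marginal $x$ with variance one, and let $\tau=1/n$. Then $D_1\le1$ and $B_{\rm out}/\mathcal B=(1+\tau)^2/(\hat\Sigma+\tau)^2$.

Suppose that this ratio is at most $L^2$ with probability at least $q$, where $1\le L<n$. On that event $\hat\Sigma\ge1/L-1/n$. Subadditivity of $s\mapsto\min\{s,1\}$ gives
$$E\min\{x^2,n\}\ge E\min\{\hat\Sigma,1\}\ge q(1/L-1/n).$$
For (i), fix one large $n\ge2L$, and take $M=\sqrt n$ and $\beta=1/(4L)$. For (ii), choose for each $n$ a marginal attaining $\inf_{\mathcal P}\beta(\sqrt n)$ to within $1/n$. For every $L>1$ we may take $q\to1$, so this infimum tends to one. ∎

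### 5.5 Proof of Theorem 4

Put $\kappa=2\gamma/\nu\ge t$, and apply Proposition 2 at $\kappa$ as in Section 5.2. Since $\lambda_{d+1}\le\gamma$, we have $D_1(\gamma)\ge n/2$, and hence $D_1(\kappa)\gtrsim n$. Monotonicity now gives the assertions that do not involve $\mathcal G$.

On $\mathcal G$, $K+n\kappa\preceq(1+2A/\nu)K$. Proposition 5 and (4) give the other bounds, except the lower bound on $B_{\rm out}$.

For that bound, use Proposition 4(ii) with $m=4/\delta$ and $s=\gamma/(2Am)$. By (6), its two norm conditions hold with probability at least $1-\delta/2$. Its matrix condition holds on $\mathcal G$ once $r_d(\Sigma)\ge4Amn$. By (4), $\mathcal B(s)\ge\mathcal B(\gamma)/(2Am)^2$.

In the sub-gaussian case, use Proposition 3, (7) and $m=2\sigma_x^2$ instead. ∎

### 5.6 Proofs of the corollaries and Proposition 1

**Corollary 1.** For $\lambda_{d+1}\le\tau\le\lambda_d$,
$$\mathcal B\asymp\frac{\tau^2}{\lambda_d^2},\qquad D_1\asymp d+\frac{\lambda_{d+1}}\tau r_d(\Sigma),\qquad D_2\asymp d+\frac{\lambda_{d+1}^2}{\tau^2}r_d(\Sigma^2).$$
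Thus Theorem 1(ii) gives (2). By monotonicity, the error is $\gtrsim r/n$ below this range and $\gtrsim1$ above it. Neither is $O(d/n)$ when $r/d\to\infty$.

Inside the range, the error is $\gtrsim(\lambda_{d+1}/\lambda_d)\sqrt{r/n}$, which proves necessity. For sufficiency, take $\tau=\lambda_{d+1}\sqrt{r/d}$. ∎

**Corollary 2.** Let $\Psi=\sigma^2(D_2/n+D_1^2/n^2)$, and let $\tau_1$ be the smallest $\tau\ge t$ with $\mathcal B(\tau)\ge\Psi(\tau)$. It is positive and finite.

If $\tau_1>t$, then $\mathcal B(\tau_1)=\Psi(\tau_1)$. If $\tau_1=t$, then $\Psi(t)\ge\nu^2\sigma^2$, while $\mathcal B(t)\lesssim\sigma^2$ by (3) and (4). In either case $\mathcal B(\tau_1)\asymp\Psi(\tau_1)$. By monotonicity, both have the order of $\inf_\tau(\mathcal B+\Psi)$, and
$$\mathrm{MSE}^*_{\rm in}\ge\min\{B_{\rm in}(\tau_1),V_{\rm in}(\tau_1)\}.$$
Each optimal error is at most its value at $\tau_1$. The claims follow from Propositions 2 and 3 at $\tau_1$. ∎

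**Proposition 1.** The covariance is immediate. The sub-gaussian bound follows by conditioning on the coin, since the whitened coordinates are then independent with bounded sub-gaussian norms.

With probability at least $1-Ce^{-cn}$, the number $n_0$ of observations of the first type lies in $[n/4,3n/4]$. A $k\times N$ standard Gaussian matrix with $k\le N$ has least singular value at least $\sqrt N-\sqrt k-s$ with probability at least $1-e^{-s^2/2}$ (Davidson and Szarek, 2001). So we may also assume that the tail Gram matrix of the second group has least eigenvalue at least $\lambda n^2/2$.

The estimator $\hat\theta(0)$ is the minimum-norm least squares solution. Whatever its first coordinate is, the tail can fit the second group exactly. Hence $\hat\theta_1(0)$ is the least squares estimate from the first group. It is unbiased with variance $v=\sigma^2/(n_0\varsigma^2)$.

The tail estimate is the minimum-norm fit to a residual vector with conditional mean zero and expected squared norm at most $n(\sigma^2+2v)$. Thus $B_{\rm out}(0)=0$ and $v\le V_{\rm out}(0)\le v+2(\sigma^2+2v)/n$. ∎

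## 6 Proofs of auxiliary results (Propositions 2–5)

Let $P$ project onto the coordinates with $\lambda_j\le t$. Let $\Theta$ be a matrix with $p$ rows and let $S\succeq0$. Call the pair $(\Theta,S)$ *good* if
$$\alpha\|\Theta-\Gamma\|_\Sigma^2\le\|\Theta-\Gamma\|_S^2+\eta t\|P\Gamma\|^2\qquad\text{for every }\Gamma\text{ of the same size as }\Theta. \tag{8}$$
If $(0,S)$ is good, then, because $\alpha\le1-\eta$,
$$\alpha\Sigma\preceq S+\eta t,\qquad\text{and}\qquad S+\tau\succeq\alpha(\Sigma+\tau)\ \text{ for }\tau\ge t. \tag{9}$$
We first show that the one-sided inequality (8) yields two-sided error bounds. We then show that it holds with high probability.

### 6.1 Algebraic bounds

Call a tuple of nonnegative numbers $(b,\hat b,f,\hat f,w)$ *admissible* if
$$b^2+\hat f^2+w^2\le bf+\hat b\hat f,\qquad \alpha f^2\le\hat f^2+2\eta(b^2+w^2). \tag{10}$$
By the Cauchy–Schwarz inequality, admissible tuples can be combined. If tuples indexed by $i$ are admissible and $c_i\ge0$, then the tuple with entries $(\sum_ic_ib_i^2)^{1/2},\ldots,(\sum_ic_iw_i^2)^{1/2}$ is admissible.

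**Lemma 1.** (i) Let $(\Theta,S)$ be good, and let $\tau\ge t$ be positive. Put $U_0=\tau(\Sigma+\tau)^{-1}\Theta$ and $U=\tau(S+\tau)^{-1}\Theta$. Then
$$b=\|U_0\|_\Sigma,\quad\hat b=\|U_0\|_S,\quad f=\|U\|_\Sigma,\quad\hat f=\|U\|_S,\quad w=\sqrt\tau\,\|U-U_0\|$$
form an admissible tuple.

(ii) Every admissible tuple with $b>0$ satisfies
$$f+\hat f\le C(b+\hat b),\qquad \hat f\ge\frac{b^2}{C(b+\hat b)}.$$

(iii) For such tuples, $\hat b/b\ge1-o(1)$ as $\alpha\to1$. If also $\hat b/b\le1+o(1)$, then $f/b\to1$ and $\hat f/b\to1$.

**Proof.** (i) We have $\tau(U-U_0)=\Sigma U_0-SU$. Taking the trace inner product with $U-U_0$ gives
$$w^2+b^2+\hat f^2=\mathrm{Tr}(U^T\Sigma U_0)+\mathrm{Tr}(U^TSU_0).$$
This implies the first inequality in (10).

For the second, apply (8) to $\Gamma=\Theta-U=\Sigma U_0/\tau-(U-U_0)$. Since $\|P\Sigma U_0\|^2\le tb^2$ and $t\le\tau$, we have $t\|P\Gamma\|^2\le2(b^2+w^2)$.

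(ii) Put $\rho=\sqrt{2\eta/\alpha}\le1/2$ and $a=(\alpha^{-1/2}b+\hat b)/2$. The second inequality in (10) gives $bf\le\alpha^{-1/2}b\hat f+\rho(b^2+w^2)$. Substituting into the first gives
$$(1-\rho)(b^2+w^2)+\hat f^2\le2a\hat f. \tag{11}$$
Hence $b^2/(4a)\le\hat f\le2a$ and $b^2+w^2\le2a^2$. The bound on $f$ now follows from (10).

(iii) Since $\eta\le(1-\alpha)/4$, we have $\eta\to0$ and $\rho\to0$. Rewrite (11) as
$$(\hat f-a)^2+(1-\rho)w^2\le a^2-(1-\rho)b^2.$$
The right side must be nonnegative, which proves the first claim. If also $\hat b/b\le1+o(1)$, then $a/b\to1$, so $\hat f/b\to1$ and $w/b\to0$. The two inequalities in (10) then bound $f/b$ from below and above by $1+o(1)$. ∎

### 6.2 Probability bounds

For $J\subset\{1,\ldots,n\}$, let $S_J=n^{-1}\sum_{i\notin J}x_ix_i^T$.

**Lemma 2.** Under Assumption 1, fix $\Theta$. With probability at least $1-3\eta^{-2}\exp(-2n\eta^2/M^4)$, the pair $(\Theta,S_J)$ is good for every $J$ with $|J|\le\eta n/M^2$.

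The probability does not depend on the number of columns of $\Theta$. This lets us treat variances as biases of matrix-valued signals.

**Proof.** *One column.* Since $D_1(t)\le\nu n$,
$$\#\{j:\lambda_j>t\}\le2\nu n,\qquad\sum_{\lambda_j\le t}\lambda_j\le2t\nu n.$$
Let $F$ be the span of $\Theta$ and the range of $I-P$, so that $\dim F\le3\nu n$. Define
$$\mathcal U=\{u:\ \|u\|_\Sigma=1,\ u-v\in F\text{ for some }v=Pv\text{ with }\eta t\|v\|^2\le1\}.$$
Let $Q$ be the $\Sigma$-orthogonal projection onto $F$. For $u$ and $v$ as above, $u=Qu+(I-Q)v$ and $\|Qu\|_\Sigma\le1$.

Put $\bar x=n^{-1}\sum_i\chi_ix_i$ with independent random signs $\chi_i$. Then $E\bar x\bar x^T=\Sigma/n$, and
$$E\|P(I-Q)^T\bar x\|^2=\frac1n\sum_{\lambda_j\le t}\|(I-Q)e_j\|_\Sigma^2\le2t\nu.$$
It follows that
$$E\sup_{u\in\mathcal U}\bar x^Tu\le\sqrt{3\nu}+\sqrt{2\nu/\eta}\le\frac\eta{4M},$$
where the second summand is absent if $t=0$.

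The function $\phi(s)=\min\{s^2,M^2\}$ is $2M$-Lipschitz. Let
$$\Delta=\sup_{u\in\mathcal U}\Big\{E\phi(x_1^Tu)-\frac1n\sum_i\phi(x_i^Tu)\Big\}.$$
Symmetrization and contraction give $E\Delta\le4M\,E\sup_{\mathcal U}\bar x^Tu\le\eta$. Changing one observation changes $\Delta$ by at most $M^2/n$. By the bounded differences inequality, $\Delta\le2\eta$ except with probability $\pi=\exp(-2n\eta^2/M^4)$. See Boucheron, Lugosi and Massart (2013, Chapters 6 and 11) for these three inequalities.

Deleting the terms in $J$ lowers the truncated average by at most $\eta$. Therefore, when $\Delta\le2\eta$, we have $\|u\|_{S_J}^2\ge\beta-3\eta$ for all $u\in\mathcal U$ and all permitted $J$.

Given $\Gamma$, put $u=\Theta-\Gamma$, so that $u+P\Gamma\in F$. Either $\eta t\|P\Gamma\|^2\ge\|u\|_\Sigma^2$, or $u/\|u\|_\Sigma\in\mathcal U$. In both cases (8) holds with $\beta-3\eta$ in place of $\alpha$.

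*Several columns.* Let $g$ be an independent standard Gaussian vector, and apply the one-column result to $\Theta g$. By Fubini's theorem and Markov's inequality, with probability at least $1-3\pi/\eta^2$ over $X$, the set $\mathcal E$ of vectors $g$ for which the result fails has Gaussian measure at most $\eta^2/3$.

Fix such an $X$, and take any $\Gamma$ and $J$. The variable $R=\|(\Theta-\Gamma)g\|_\Sigma^2$ satisfies $E_gR^2\le3(E_gR)^2$. Hence $E_g[R1_{\mathcal E}]\le\eta E_gR$. Integrating the one-column inequality for $\Theta g$ and $\Gamma g$ over $\mathcal E^c$ gives
$$(\beta-3\eta)(1-\eta)\|\Theta-\Gamma\|_\Sigma^2\le\|\Theta-\Gamma\|_{S_J}^2+\eta t\|P\Gamma\|^2.$$
Finally, $(\beta-3\eta)(1-\eta)\ge\alpha$. ∎

### 6.3 Final bounds with two moments (Proposition 2)

Write $W=\Sigma(\Sigma+\tau)^{-2}$, $S_i=S_{\{i\}}$ and $J_0=\{i:\ell_i>\eta\}$. Let $\Omega$ be the event that:

- the conclusion of Lemma 2 holds for each $\Theta\in\{0,\ \theta,\ \Sigma^{1/2},\ W^{1/2},\ (\Sigma+\tau)^{-1/2}\}$;
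- $(x_i,S_i)$ is good for every $i$;
- $|J_0|\le\eta n/M^2$.

For the second item, $S_i$ is independent of $x_i$ and $\eta n/M^2\ge1$, so Lemma 2 applies conditionally on $x_i$. For the third, $\mathbb P(\ell_i>\eta)\le\nu/\eta\le\eta/(2M^2)$, so Hoeffding's inequality applies. A union bound gives $\mathbb P(\Omega^c)\le Ce^{-cn}$. We work on $\Omega$, except when computing expectations.

**Part (i).** The matrix inequality is (9). Next use (8) with $\Theta=(\Sigma+\tau)^{-1/2}$, $S=S_{J_0}$ and $\Gamma=0$:
$$\sqrt\Lambda\ge\frac1{2n}\sum_{i\notin J_0}\ell_i=\frac{\mathrm{Tr}\{(\Sigma+\tau)^{-1}S_{J_0}\}}{2n}\ge\frac{\alpha D_1}{2n}.$$

**The two biases.** Apply Lemma 1 to $(\theta,\hat\Sigma)$. Here $b^2=\mathcal B$, $f^2=B_{\rm out}$ and $\hat f^2=B_{\rm in}$. The variable $\xi_1=\hat b^2/b^2$ has mean one. Parts (ii) and (iii) of the lemma give the claims for both biases and for $\xi_1$.

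**The out-sample variance.** Apply Lemma 1 to $(\Sigma^{1/2},\hat\Sigma)$. Now
$$b^2=\tau^2D_2,\qquad\hat f^2=\tau^2\mathrm{Tr}\{\Sigma\hat\Sigma(\hat\Sigma+\tau)^{-2}\}=n\tau^2V_{\rm out}/\sigma^2.$$
The variable $\xi_2=\hat b^2/b^2=\mathrm{Tr}(W\hat\Sigma)/D_2$ has mean one, and the claims follow in the same way.

**The in-sample variance: off-diagonal part.** Let $H=n^{-1}X(\hat\Sigma+\tau)^{-1}X^T$, so that $nV_{\rm in}/\sigma^2=\sum_{i,j}H_{ij}^2$. Put $q_i=n^{-1}x_i^T(S_i+\tau)^{-1}x_i$. The Sherman–Morrison formula gives
$$H_{ij}=\frac{x_j^T(S_i+\tau)^{-1}x_i}{n(1+q_i)},\qquad H_{ii}=\frac{q_i}{1+q_i}.$$
By (9), $q_i\le\ell_i/\alpha$.

Combine the admissible tuples of the pairs $(x_i,S_i)$ with weights $c_i=\{n\tau^2(1+q_i)^2\}^{-1}$. The combined tuple has
$$\hat f^2=\sum_{i\ne j}H_{ij}^2,\qquad b^2=\frac1n\sum_i\frac{x_i^TWx_i}{(1+q_i)^2},\qquad \hat b^2\le\frac1{n^2}\sum_{i\ne j}\{x_i^T(\Sigma+\tau)^{-1}x_j\}^2=:\xi_3D_2.$$
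Independence of the observations gives $E\xi_3=(n-1)/n$.

To bound $b^2$ from below, keep only the indices $i\notin J_0$, and use (8) with $\Theta=W^{1/2}$, $S=S_{J_0}$ and $\Gamma=0$. This gives
$$\alpha(1+\eta/\alpha)^{-2}D_2\le b^2\le\xi_2D_2.$$
Lemma 1(ii) now yields
$$D_2/(Cm)\le\sum_{i\ne j}H_{ij}^2\le CmD_2.$$
By Lemma 1(iii), $\xi_3\ge\hat b^2/D_2\ge1-o(1)$ as $\alpha\to1$. If also $m\to1$, then $b^2/D_2\to1$ and $\hat b/b\le1+o(1)$. Hence $\sum_{i\ne j}H_{ij}^2=(1+o(1))D_2$.

**The in-sample variance: diagonal part.** Put $h_i=\ell_i/(1+\ell_i)$ and $z_i=(\Sigma+\tau)^{-1}x_i$. Define
$$\zeta_i=\frac{\|z_i\|_{S_i+\tau}^2}{\|z_i\|_{\Sigma+\tau}^2},\qquad\xi_4=\frac{\sum_ih_i^2\zeta_i}{\sum_ih_i^2}.$$
Terms with $h_i=0$ are omitted, and an empty weighted average is zero. By (9), $\zeta_i\ge\alpha$. Part (i) gives $\sum_ih_i^2>0$, so $\xi_4\ge\alpha$.

Since $x_i^Tz_i=\|z_i\|_{\Sigma+\tau}^2=n\ell_i$, the Cauchy–Schwarz inequality gives $q_i\ge\ell_i/\zeta_i\ge(\alpha/\zeta_i)\ell_i$. We also have $q_i\le\ell_i/\alpha$ and $\alpha/\zeta_i\le1\le1/\alpha$. Concavity of $s/(1+s)$ therefore gives
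$$(\alpha/\zeta_i)h_i\le H_{ii}\le h_i/\alpha.$$
By Jensen's inequality for $s\mapsto s^{-2}$,
$$\alpha^2\xi_4^{-2}\,n\Lambda\le\sum_iH_{ii}^2\le\alpha^{-2}\,n\Lambda.$$
Adding the off-diagonal part proves the claims for $V_{\rm in}$.

It remains to bound $E\xi_4$. Write $\zeta_i=\sum_{j\ne i}\zeta_{ij}$, where
$$\zeta_{ij}=\frac{(z_i^Tx_j)^2/n+\tau\|z_i\|^2/(n-1)}{\|z_i\|_{\Sigma+\tau}^2}.$$
Given all observations other than $x_j$, each $\zeta_{ij}$ has mean at most $1/(n-1)$. Also
$$\xi_4\le\sum_{j=1}^n\frac{\sum_{i\ne j}h_i^2\zeta_{ij}}{\sum_{i\ne j}h_i^2}.$$
The weights in the $j$th summand do not involve $x_j$. Hence $E\xi_4\le n/(n-1)$. ∎

### 6.4 Final bounds for sub-gaussian covariates (Proposition 3)

We use Lemma 24 of Tsigler and Bartlett (2023) in the following form. Let $Z$ have $n$ independent isotropic rows with sub-gaussian norm at most $\sigma_x$, and let $\Sigma'$ be positive and diagonal. With probability at least $1-6e^{-n/C}$,
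$$\|Z\Sigma'Z^T\|_{\rm op}\le C\sigma_x^2\,(n\|\Sigma'\|_{\rm op}+\mathrm{Tr}\,\Sigma').$$
Taking $Z=X\Sigma^{-1/2}$ and $\Sigma'=\Sigma(\Sigma+t)^{-1}$ gives
$$\hat\Sigma\preceq C(\Sigma+t). \tag{12}$$

Work on the event that (12) holds and that, for each $\Theta\in\{0,\theta,\Sigma^{1/2},I\}$, the pair $(\Theta,\hat\Sigma)$ is good and $\|P\Theta\|_{\hat\Sigma}^2\le2\sigma_x^2\|P\Theta\|_\Sigma^2$. This event does not depend on $\tau$. By Lemma 2 and (7), it has probability at least $1-Ce^{-cn}$. The matrix inequality in the proposition is (9).

Fix a positive $\tau\ge t$, and use the notation of Lemma 1. When $\lambda_j\le t$, row $j$ of $U_0-P\Theta$ is $-\lambda_j/\tau$ times row $j$ of $U_0$. Comparing rows therefore gives
$$\|P\Theta\|_\Sigma\le2b,\qquad\|U_0-P\Theta\|_{\Sigma+t}^2\le2b^2.$$
By (12) and the triangle inequality, $\hat b\lesssim b$. Lemma 1 then gives $f\lesssim b\asymp\hat f$. With $\Theta=\theta$ and $\Theta=\Sigma^{1/2}$, this proves everything except the claim for $V_{\rm in}$.

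Let $N=\hat\Sigma(\hat\Sigma+\tau)^{-2}$. The choices $\Theta=\Sigma^{1/2}$ and $\Theta=I$ give
$$\mathrm{Tr}(\Sigma N)\asymp D_2,\qquad\tau\,\mathrm{Tr}N\asymp D_1-D_2.$$
Put $T=\mathrm{Tr}(\hat\Sigma N)=\mathrm{Tr}H^2=nV_{\rm in}/\sigma^2$ and $D=D_2+D_1^2/n$. Since $\tau D_1(\tau)\ge tD_1(t)=t\nu n$, we have $t/\tau\le D_1/(\nu n)$. By (12),
$$T\lesssim\mathrm{Tr}(\Sigma N)+t\,\mathrm{Tr}N\lesssim D.$$

For the reverse bound, $\tau\,\mathrm{Tr}N\le\mathrm{Tr}H\le\sqrt{nT}$. The first inequality in (9) gives
$$D_2\lesssim T+t\,\mathrm{Tr}N\lesssim T+\sqrt{DT}.$$
Since $D_2\le n$, we also have
$$D_1^2/n\le2D_2+2(D_1-D_2)^2/n\lesssim D_2+T.$$
Thus $D\lesssim T+\sqrt{DT}$, which implies $D\lesssim T$. ∎

### 6.5 Lower bound of the out-sample bias (Proposition 4)

Define $\Phi(s)=\sum_j\lambda_j\theta_j^2/(\lambda_j+s)$. Direct calculation gives
$$\Phi(s)=\|\theta_s\|^2+\mathcal B(s)/s,\qquad s\Phi(s)=\min_v\{\|\theta-v\|_\Sigma^2+s\|v\|^2\}.$$
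By the second identity at $s/2$, every $v$ with $\|v\|^2\le\Phi(s)$ satisfies
$$\|\theta-v\|_\Sigma^2\ge\frac s2\{\Phi(s/2)-\Phi(s)\}=\frac{s^2}4\sum_j\frac{\lambda_j\theta_j^2}{(\lambda_j+s/2)(\lambda_j+s)}\ge\frac{\mathcal B(s)}4.$$
It therefore suffices to show that $\bar\theta=E[\hat\theta(\tau)\mid X]$ satisfies $\|\bar\theta\|^2\le\Phi(s)$. For $\tau>0$, this vector minimizes $\|\theta-v\|_{\hat\Sigma}^2+\tau\|v\|^2$ over $v$.

(i) Comparison with $v=\theta_s$ gives $\|\bar\theta\|^2\le\|\theta_s\|^2+m\mathcal B(s)/\tau\le\Phi(s)$.

(ii) Let $v=\theta_s+\Pi X^T(X\Pi X^T)^{-1}Xu_s$. Then $Xv=X\theta$, so $\|\bar\theta\|\le\|v\|$ for every $\tau>0$, and by continuity for $\tau=0$. Since $\theta_s=\Sigma u_s/s$, we have $\|\Pi\theta_s\|_\Sigma\le(\lambda_{d+1}/s)\|u_s\|_\Sigma$. Consequently,
$$\|v\|^2\le\|\theta_s\|^2+\frac{2\|\Pi\theta_s\|_{\hat\Sigma}\|u_s\|_{\hat\Sigma}+\|u_s\|_{\hat\Sigma}^2}{m(s+2\lambda_{d+1})}\le\|\theta_s\|^2+\frac{\mathcal B(s)}s=\Phi(s).\qquad∎$$

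### 6.6 Change of ridge parameter (Proposition 5)

The matrices $G_\tau$ and $G_\kappa$ commute, so $G_\kappa^2\preceq G_\tau^2\preceq L^2G_\kappa^2$. The first claim follows from (5).

The resolvent identity and $X\hat u_\kappa=n\kappa G_\kappa X\theta$ give
$$\hat u_\kappa-\hat u_\tau=(1-\tau/\kappa)X^TG_\tau X\hat u_\kappa.$$
Moreover, $X(\hat\Sigma+\kappa)X^T=K(K+n\kappa)/n$ and $G_\tau K(K+n\kappa)G_\tau\preceq LI_n$. Hence
$$\alpha\|\hat u_\kappa-\hat u_\tau\|_\Sigma^2\le\|\hat u_\kappa-\hat u_\tau\|_{\hat\Sigma+\kappa}^2\le\frac Ln\|X\hat u_\kappa\|^2=LB_{\rm in}(\kappa).$$
The triangle inequality completes the proof. ∎
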